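# The price of a call: Short proofs for strategic announcements in Colonel Blotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A competitor who announces part of its allocation gives up unpredictability, but it may also change where its opponent chooses to fight. When is the trade worthwhile? Chandan, Paarporn and Marden studied this question for pre-commitments in General Lotto games, and we give short, self-contained proofs of their theorems. Their main result concerns two players facing a common adversary. In an explicit parameter region, one player does at least as well by announcing a particular pre-commitment, provided the adversary resolves indifference by attacking the other player. We prove this from one bound on the adversary's marginal return, without solving for its best response. The proof shows that the hypothesis used to make the adversary match the pre-commitment is redundant. It also shows that, when the payoff condition is strict, slightly smaller pre-commitments are strictly profitable under any tie-breaking rule. For the two-player game with common battlefield values, a single chain of inequalities shows that the weaker player always loses by pre-committing.

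## I. Introduction

In a Colonel Blotto game, two opponents spread limited forces over several battlefields, and each battlefield goes to the side that sends more. Applications range from elections and advertising to the defense of networks [1]. The game goes back to Borel [2], and Roberson [3] solved it for identical battlefields and unequal budgets. Its General Lotto relaxation has a closed-form value [4], [5], which makes it a convenient component of multi-stage models.

Equilibrium play in these games is randomized, so it is natural to expect announcements to be costly. Suppose, however, that a firm publicly fixes its spending in one market. Its rival can now buy that market at a known price. Having done so, the rival may find the firm's other markets less attractive than those of a third company.

Chandan, Paarporn and Marden [6] modeled such announcements as *pre-commitments*, to which the adversary responds by matching (calling) or withdrawing (folding). They proved that a weaker player cannot gain against a single opponent. Their main theorem states that it can gain when the adversary also fights on a second front. The proof of the first result locates the folding region through the roots of two quadratics. The proof of the second substitutes into the four-case solution of the adversary's budget-splitting problem due to Kovenock and Roberson [7], with rescaled budgets after a call.

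The comparison of marginal returns that we use also underlies that four-case solution; see the account in [8]. Among later works, [9] extends the two-player analysis to stronger players, several battlefields and asymmetric values. The paper [10] studies concessions of budget and of battlefields, and the latter correspond to pre-commitments of size zero. Our comparison of proofs is with [6]. We have not examined the appendix of [9] or the proofs in [10], and we claim no priority for the arguments for Theorems 1 and 2.

### Our Contributions:

We prove all three theorems of [6] without computing a best response. In the two-player setting, the option to call is already enough to bound the weaker player's payoff. In the three-player setting, under the hypotheses of Theorem 3, no unit of force left after a pre-commitment earns the adversary more than a fixed rate $\lambda$. This makes calling cheap, and it makes the second front the first to be supplied.

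The argument covers an interval of pre-commitments and removes one hypothesis of the main theorem of [6]. It also makes explicit a tie-breaking assumption on which that theorem depends. No outside result is needed, since even the General Lotto value is derived in Appendix C.

## II. Preliminaries: General Lotto Payoffs and Marginal Returns

In a General Lotto game, two players simultaneously choose random nonnegative allocations to a finite set of battlefields $\mathcal B$. The expected total allocation of each player may not exceed its budget. Battlefield $b$ adds $v_b>0$ to the payoff of the player who sends more to it, and subtracts $v_b$ from the payoff of the other. Ties go to the adversary, $A$. Write $\phi=\sum_b v_b$ and

$$
f(r)=\begin{cases} r-1, & 0\le r\le 1,\\ 1-1/r, & r\ge 1.\end{cases}
$$

**Proposition 1** ([4], [7]). *A player with budget $a\ge0$ facing a budget $X>0$ has equilibrium payoff $\phi f(a/X)$. Its opponent receives $-\phi f(a/X)$.*

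The function $f$ is increasing and continuously differentiable, and

$$
1-1/r\le f(r)\le r-1, \tag{1}
$$

where the lower bound requires $r>0$. The *marginal return* of a force $a$ is therefore

$$
m(a)=\frac{\phi}{X}f'\!\left(\frac aX\right)=\min\left\{\frac{\phi}{X},\ \frac{\phi X}{a^2}\right\}. \tag{2}
$$

It equals $\phi/X$ on $[0,X]$ and decreases afterwards.

## III. Pre-commitments Against a Single Opponent

Let players $A$ and $B$ have budgets $X_A>X_B>0$, and put $\gamma=X_B/X_A$. Without a pre-commitment, $B$ receives $\pi_B=\phi(\gamma-1)$.

Alternatively, $B$ may publicly place $t\in[0,X_B]$ on a battlefield $b$. Player $A$ then either *calls*, paying $t$ to win $b$, or *folds*, losing $b$ at no cost in force. The remaining budgets are used in a General Lotto game on $\mathcal B\setminus\{b\}$. Player $A$ takes the better option, and $\pi_B^t$ denotes the resulting payoff to $B$.

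**Theorem 1.** *If $X_B<X_A$, then for every $b\in\mathcal B$ and $t\in[0,X_B]$,*

$$
\pi_B^t-\pi_B\le-\gamma v_b<0 .
$$

This is Theorem 1 of [6], with an explicit loss. See Appendix A for the proof.

**Remark 1.** The payoff after a call is also estimated in [6], as one case of the proof. Our observation is that the other case is unnecessary: the game is zero-sum, so $A$ folds only when folding is at least as bad for $B$. The same proof covers pre-commitments to several battlefields, as in [9]. Let $A$ call on all of them, and replace $t$ and $v_b$ by the corresponding totals.

## IV. Pre-commitments Against a Common Adversary

### A. The coalitional game

Player $A$ has budget $1$ and fights on two disjoint fronts. On front $j\in\{1,2\}$ it faces player $j$, who has budget $X_j>0$, over battlefields $\mathcal B_j$ of total value $\phi_j$. Play proceeds as follows.

1. Player 1 may publicly place $t\in[0,X_1]$ on a battlefield $b\in\mathcal B_1$. This removes $b$ from front 1 and leaves player 1 with $X_1-t$.
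2. Player $A$ calls or folds if there was a pre-commitment. It then divides what it has left into forces $a_1,a_2\ge0$ for the two fronts.
3. A General Lotto game is played on each front.

Player $A$ maximizes its total payoff. Let $\pi_1$ and $\pi_1^t$ be the payoffs of player 1 without and with the pre-commitment, and set $\Delta\pi_1^t=\pi_1^t-\pi_1$. Among several optimal splits, we assume that $A$ takes the one with the largest $a_2$. This convention will matter at only one value of $t$.

Let $m_j$ be the marginal return (2) of $A$ on front $j$. Since $A$ can move a small force from one front to the other, every optimal split satisfies

$$
a_i>0\quad\Longrightarrow\quad m_i(a_i)\ge m_j(a_j),\qquad \{i,j\}=\{1,2\}. \tag{3}
$$

The model of [6] also allows player 1 to discard budget publicly. The next result is stated there with the details of its proof omitted; see also [1], [10].

**Theorem 2.** *Replacing $X_1$ by a smaller budget $\tilde X_1\geq 0$ never increases the payoff of player 1.*

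*Proof.* A zero budget yields the least possible payoff, $-\phi_1$, so let $\tilde X_1>0$. Let $a$ and $\tilde a$ be optimal forces on front 1 against $X_1$ and $\tilde X_1$. If player 1 gained, then $\tilde a/\tilde X_1<a/X_1$, and hence $0\le\tilde a<a\le1$. Writing $\tilde m_1$ for the marginal return against $\tilde X_1$, we get from (3)

$$
\tilde m_1(\tilde a)\le m_2(1-\tilde a)\le m_2(1-a)\le m_1(a).
$$

But (2) gives $\tilde m_1(\tilde a)>m_1(a)$, because $\phi_1/\tilde X_1>\phi_1/X_1$ and $f'$ is positive and nonincreasing. ∎

### B. Profitable pre-commitments

Fix $b\in\mathcal B_1$ with $0<v_b<\phi_1$, and define

$$
w=\phi_1-v_b,\qquad \lambda=\frac{\phi_2}{X_2},\qquad t^*=X_1-\frac{w}{\lambda},\qquad M=\max\left\{\phi_1X_1,\ \sqrt{\lambda\phi_1X_1}\right\}.
$$

Here $\lambda$ is the largest marginal return on front 2. The amount $t^*$ is the largest pre-commitment after which the marginal return on front 1 never exceeds $\lambda$.

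**Theorem 3.** *Let $0<X_1,X_2<1$ and $w<\lambda X_1<\phi_1$. If $0\le t\le t^*$ and $t+X_2\le1$, then $A$ calls, and*

$$
\Delta\pi_1^t\ \ge\ G(t):=\frac{w\,(X_1+X_2-1)}{X_1-t}+w-M. \tag{4}
$$

*For $t<t^*$, this holds however $A$ breaks ties.*

To state the result of [6], we recall the names of two parameter regions from [7]. They serve only as notation. For budgets $(Y_1,Y_2)$, front values $(\psi_1,\psi_2)$ and $\{i,j\}=\{1,2\}$:

- **Case 1 ($i$):** $\psi_i/\psi_j>\max\{Y_i^2,1\}/(Y_iY_j)$.
- **Case 2 ($i$):** $\psi_i/\psi_j>Y_i/Y_j$ and $0<1-\sqrt{\psi_iY_iY_j/\psi_j}\le Y_j$.

**Corollary 1.** *Let $0<X_1,X_2<1$ and $0<t^*\le1-X_2$. Suppose one of the following holds for the front values $(\phi_1,\phi_2)$.*

*1) The pair $(X_1,X_2)$ is in Case 1 ($i=1$), and*

$$
\phi_2(X_1+X_2-1)\ge wX_2(X_1-1)+v_bX_1X_2. \tag{5}
$$

*2) The pair $(X_1,X_2)$ is in Case 2 ($i=1$), and*

$$
\phi_2(X_1+X_2-1)\ge\sqrt{\phi_1\phi_2X_1X_2}-wX_2. \tag{6}
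$$

*Then $\Delta\pi_1^{t^*}\ge0$. If the relevant inequality (5) or (6) is strict, then $\Delta\pi_1^{t^*}>0$, and $\Delta\pi_1^t>0$ under any tie-breaking rule for all $t<t^*$ close enough to $t^*$.*

Appendix B contains both proofs.

**Remark 2 (Relation to the main theorem of [6]).** Theorem 3 of [6] has the conclusion $\Delta\pi_1^{t^*}\ge0$, which is how an increase in payoff is defined there. In place of our condition $t^*\le1-X_2$, it assumes:

- (a) $2v_b\ge\lambda t^*$;
- (b) both $(X_1-t^*,X_2)$ and $(X_1-t^*,X_2)/(1-t^*)$ are in Case 2 ($i=2$) for the values $(w,\phi_2)$.

Condition (a) is automatic, since Step 1 of our proof gives $\lambda t^*<v_b$.

Condition (b) has to be read as including the boundary of Case 2, because $\phi_2/w=X_2/(X_1-t^*)$ holds with equality. The proof in [6] accordingly approaches $t^*$ from below. For the second pair in (b), the square root in Case 2 equals $X_2/(1-t^*)$. So (b) gives $t^*\le1-X_2$ and $X_1+X_2\ge1$, and the hypotheses of [6] imply ours.

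Under (b), our tie-breaking convention selects the split $a_2=X_2$ used in [6]. Indeed, Step 2 of our proof gives $a_2\ge X_2$. If $a_2>X_2$, then $a_1<X_1-t^*$, so $m_1(a_1)=\lambda>m_2(a_2)$, contrary to (3). Thus Corollary 1 contains the theorem of [6] in full.

**Remark 3 (Tie-breaking is needed at $t^*$).** Take $X_1=0.9$, $X_2=0.8$, $w=\phi_2=1$ and $v_b=0.5$. Then $\lambda=1.25$, $t^*=0.1$, and condition 1) holds strictly. Without a pre-commitment, $A$ sends everything to front 1, and $\pi_1=-0.15$.

After $A$ calls on $t^*$, the splits $(0.1,0.8)$ and $(0.8,0.1)$ are both optimal. They give player 1 the payoffs $0.375$ and $-0.5$, respectively. By committing $t=0.09$ instead, player 1 gains at least $G(0.09)>0.5$ against every best response.

## V. Conclusion and future work

The pre-commitment theorems of [6] follow from elementary comparisons. A lone opponent with the larger budget can always call, and this settles the two-player game. Against a common adversary, removing a battlefield can lower the return on one front enough to send the adversary to the other. Our three-player conditions are sufficient, and we do not claim that they are necessary. It would be interesting to see whether the same comparisons remain effective when several players may announce.

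## Appendix

### A. The Two-Player Setting

*Proof of Theorem 1.* Player $A$ can call, since $t\le X_B<X_A$. Calling leaves the budget ratio $(X_B-t)/(X_A-t)\le\gamma$. The game is zero-sum, so

$$
\pi_B^t\le(\phi-v_b)\left(\frac{X_B-t}{X_A-t}-1\right)-v_b\le(\phi-v_b)(\gamma-1)-v_b=\pi_B-\gamma v_b. \qquad ∎
$$

### B. The Three-Player Setting

*Proof of Theorem 3.* Since $t\le t^*$, we have $w/(X_1-t)\le\lambda$. By (2), after the pre-commitment, *the marginal return of $A$ is at most $\lambda$ on both fronts*.

*Step 1: $A$ calls.* Start from any folding response, withdraw a total of $t$ from the two fronts, and use it to call. This gains $2v_b$ on $b$, and on the fronts it loses at most

$$
\lambda t\le\lambda t^*=\lambda X_1-w<\phi_1-w=v_b .
$$

*Step 2: The payoff with the pre-commitment.* Suppose $a_2<X_2$. Then $a_1=1-t-a_2>0$. Moving a little force from front 1 to front 2 earns $\lambda$ per unit and costs at most $w/(X_1-t)$ per unit. This contradicts optimality if $t<t^*$, and it contradicts optimality or the tie-breaking convention if $t=t^*$. Hence $a_1\le1-t-X_2$, and (1) gives

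$$
\pi_1^t\ \ge\ w\left(1-\frac{a_1}{X_1-t}\right)-v_b\ \ge\ \frac{w\,(X_1+X_2-1)}{X_1-t}-v_b. \tag{7}
$$

*Step 3: The payoff without it.* Let $a$ be any optimal force on front 1 in the original game. If $a<1$, then (3) gives $m_1(a)\le\lambda$. Since $\phi_1/X_1>\lambda$, it follows from (2) that $a>0$ and $\phi_1X_1/a^2\le\lambda$. Thus $\phi_1X_1/a\le M$, and this also holds if $a=1$. By (1),

$$
\pi_1\le\phi_1\left(\frac{X_1}{a}-1\right)\le M-\phi_1. \tag{8}
$$

Subtracting (8) from (7) gives (4). ∎

*Proof of Corollary 1.* The condition $t^*>0$ says that $w<\lambda X_1$.

- In Case 1 we have $\phi_1X_1>\lambda$. Hence $\phi_1>\lambda X_1$ and $M=\phi_1X_1$.
- In Case 2 we have $\phi_1>\lambda X_1$ and $\phi_1X_1<\lambda$. Hence $M=\sqrt{\lambda\phi_1X_1}$.

So Theorem 3 applies to every $t\in[0,t^*]$. Since $w/(X_1-t^*)=\phi_2/X_2$,

$$
X_2\,G(t^*)=\phi_2(X_1+X_2-1)-(M-w)X_2 .
$$

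The term $(M-w)X_2$ is the right side of (5) in Case 1 and the right side of (6) in Case 2. Therefore $G(t^*)\ge0$. If the relevant inequality is strict, then $G(t^*)>0$, and $G$ is positive near $t^*$ by continuity. ∎

### C. The General Lotto Value

The following argument is standard and uses the equilibrium strategies of [4], [5].

*Proof of Proposition 1.* Let the two budgets be $Z\le Y$, with $Y>0$. Let $U$ be the strategy that allocates uniformly on $[0,2Yv_b/\phi]$ to each battlefield $b$. Its expected cost is $Y$. Against $U$, ties have probability zero, and an allocation $x_b$ wins $b$ with probability at most $\phi x_b/(2Yv_b)$. An opponent with budget $R$ therefore wins battlefields of expected total value at most $\phi R/(2Y)$.

By playing $U$, the stronger player holds the weaker player to an expected value of at most $\phi Z/(2Y)$. The weaker player can play $U$ with probability $Z/Y$ and send nothing otherwise. Conditional on playing $U$, it wins an expected value of at least $\phi/2$, so it secures $\phi Z/(2Y)$ overall.

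Its payoff is twice the value won, minus $\phi$, which is $\phi(Z/Y-1)$. The stronger player receives the negative of this, and the two expressions are the two branches of $f$. ∎
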